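# Joint Controllability Does Not Guarantee a Stationary Linear Feedback Nash Equilibrium: An Unsolvable Semidefinite Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupled algebraic Riccati equations of a linear-quadratic differential game with positive definite weights form a block-diagonal semidefinite complementarity problem. This problem is strictly feasible exactly when the players can jointly stabilize the system. We show that neither strict feasibility nor joint controllability implies solvability. We give a jointly controllable game with three states, four players, positive definite state and own-control weights, and no cross weights, which has no stabilizing stationary linear feedback Nash equilibrium. We also show that such failures are exceptional if there are at most three states or the inputs jointly span the state space. In these two cases a generic game has an odd number of equilibria.

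## Keywords

Semidefinite Complementarity Problem, Strict Feasibility, Coupled Riccati Equations, Feedback Nash Equilibrium, Controllability

## 1. Introduction

Let $\mathbb S$ be the space of matrices $X=\mathrm{diag}(X_1,\dots,X_N)$ with real symmetric $n\times n$ blocks, equipped with the trace inner product. Given $F:\mathbb S\to\mathbb S$, the semidefinite complementarity problem (SDCP) asks for $X$ with

$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0.\tag{1.1}$$

The model goes back to Kojima, Shindoh and Hara [1], and control theory is one of its main motivations. Exceptional families, due to Smith [2] and Isac *et al.* [3], were applied to it in [4]. Using them, Chen, Chen and Han [5] showed that (1.1) has a nonempty bounded solution set when $F$ is a continuous blockwise $P_*$-mapping and the problem is *strictly feasible*, that is, $F(X^0)\succ0$ for some $X^0\succeq0$.

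One would like such a theorem for the nonlinear block problems that control theory actually produces. A basic one comes from the differential game of Starr and Ho [6], in which player $i$ chooses $u_i$ to minimize $J_i$:

$$\dot x=Ax+\sum_{j=1}^NB_ju_j,\qquad J_i=\int_0^\infty\big(x^{\mathrm T}Q_ix+|u_i|^2\big)\,dt,\qquad Q_i\succ0.\tag{1.2}$$

Any positive definite weight on $u_i$ can be absorbed into $B_i$. Put $B=[B_1,\dots,B_N]$, $S_i=B_iB_i^{\mathrm T}$, and

$$M=\sum_jS_jX_j-A,\qquad F_i(X)=X_iM+M^{\mathrm T}X_i-X_iS_iX_i-Q_i.\tag{1.3}$$

For this mapping, the solutions of (1.1) give the stationary linear feedback Nash equilibria, and strict feasibility means that $(A,B)$ is stabilizable (Proposition 2.3). The perturbations $F_i(X)+\mu_iX_i$ that define exceptional families in [5] describe the game in which player $i$ discounts at rate $\mu_i$. The question of [5] thus becomes a classical one: if the players together can stabilize the system, or even control it, must an equilibrium exist?

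Papavassilopoulos, Medanic and Cruz [7] proved existence by Brouwer's theorem under norm conditions, for instance when $A$ is sufficiently stable. The scalar case is well understood [8] [9], and nonexistence is known when indefinite weights are allowed [9]. Structured many-player games are treated in [10]. For discrete time, the lack of existence results beyond the scalar case is noted in [11]. To our knowledge, it was not known whether (1.2) always has an equilibrium when $(A,B)$ is controllable.

Theorem 3.1 answers this in the negative, with $n=3$ and $N=4$. In the example, players 1 and 2 share an input. In a symmetric equilibrium they would react to a second subsystem with opposite gains. These reactions cancel in the state, so players 3 and 4, who control that subsystem, have no reason to intervene. The gains solve a linear equation, of the kind familiar from affine games [12], and we make that equation inconsistent. Most of the proof is spent excluding all other equilibria. Theorem 3.2 shows that for $n\le3$ any such example must be nongeneric and must have linearly dependent input ranges.

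Section 2 collects the tools. Section 3 proves both theorems, and Section 4 lists what remains open.

## 2. Preliminaries

A matrix is *positive stable* if all its eigenvalues have positive real part. The first two propositions are standard [13].

**Proposition 2.1** (*Lyapunov*) *Let $YM+M^{\mathrm T}Y=R\succ0$ with $Y$ symmetric. Then $Y\succ0$ if and only if $M$ is positive stable, and in that case $Y=\int_0^\infty e^{-M^{\mathrm T}t}Re^{-Mt}dt$.*

**Proposition 2.2** *If $(A,B)$ is stabilizable and $Q\succ0$, then $A^{\mathrm T}P+PA-PBB^{\mathrm T}P+Q=0$ has a unique solution $P\succ0$. The feedback $u=-B^{\mathrm T}Px$ is the unique stabilizing linear feedback that minimizes $\int_0^\infty(x^{\mathrm T}Qx+|u|^2)dt$ for every initial state.*

**Definition 2.1** *Constant feedbacks $u_i=-G_ix$ form an* equilibrium *of (1.2) if they jointly stabilize the system and, for every $i$ and every initial state, player $i$ cannot lower $J_i$ by changing $G_i$ alone.*

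From now on $F$ is given by (1.3), and "solution" refers to (1.1).

**Proposition 2.3** *The solutions are the points $X\succ0$ with $F(X)=0$. For each of them $M$ is positive stable. The equilibria are exactly the gains $G_i=B_i^{\mathrm T}X_i$ obtained from solutions. The problem is strictly feasible if and only if $(A,B)$ is stabilizable.*

**Proof.** Let $X\succeq0$ and $F(X)\succeq0$. If $X_iv=0$, then $0\le v^{\mathrm T}F_i(X)v=-v^{\mathrm T}Q_iv$, so $v=0$. Hence $X\succ0$, the matrix $M$ is positive stable, and $(A,B)$ is stabilizable. Complementarity then means $F(X)=0$. The statement about equilibria follows by applying Proposition 2.2 to each pair $(A-\sum_{j\ne i}B_jG_j,B_i)$. Finally, if $(A,B)$ is stabilizable, take $P$ from Proposition 2.2 with $Q=I$, and put every $X_i=cP$ with $c\ge1$. Then $F_i(X)\succeq cI-Q_i\succ0$ for large $c$. ∎

Write $f^\#(s)=f(-s)$. Identity (2.1) below is Kalman's return difference identity [14].

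**Proposition 2.4** *Let $X$ be a solution and let $B_i$ be a single column. Define the polynomials*

$$\varphi(s)=\det(sI+M),\qquad h_i(s)=\varphi(s)(sI+M)^{-1}B_i,\qquad\varphi_i=\varphi-B_i^{\mathrm T}X_ih_i.$$

*Then*

$$\varphi\varphi^\#-\varphi_i\varphi_i^\#=(h_i^\#)^{\mathrm T}Q_ih_i,\qquad\text{and}\qquad|\varphi_i(s)|\le|\varphi(s)|\ \text{ for }\operatorname{Re}s\ge0.\tag{2.1}$$

*If $Mv=\nu v$, then*

$$\varphi_i(\nu)\,B_i^{\mathrm T}X_iv=h_i(\nu)^{\mathrm T}Q_iv.\tag{2.2}$$

**Proof.** We have $X_i(sI+M)+(-sI+M)^{\mathrm T}X_i=Q_i+X_iS_iX_i$. Multiplying by $h_i(-s)^{\mathrm T}$ on the left and $h_i(s)$ on the right gives the identity in (2.1). The inequality follows on the imaginary axis, and then on the half-plane by the maximum principle. For (2.2), put $s=-\nu$ and multiply by $h_i(\nu)^{\mathrm T}$ and $v$. ∎

## 3. Main Result

Three lemmas precede the theorems.

**Lemma 3.1** *If $X$ is a solution and $P=I+\sum_iX_i$, then*

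$$\sum_i\operatorname{tr}(S_iX_i)\le2\operatorname{tr}\big((I-P^{-1})A\big)+\sum_i\operatorname{tr}(Q_i+S_i).$$

*In particular, $\operatorname{tr}(S_iX_i)$ and $\operatorname{tr}M$ stay bounded when the data stay bounded.*

**Proof.** Add the equations $F_i(X)=0$, multiply by $P^{-1}$ and take the trace:

$$\sum_i\operatorname{tr}\Big(S_i\big[2X_i+P^{-1}-(I+X_i)P^{-1}(I+X_i)\big]\Big)=2\operatorname{tr}\big((I-P^{-1})A\big)+\sum_i\operatorname{tr}(P^{-1}Q_i).$$

Since $P\succeq I+X_i$, the bracket is $\succeq X_i-I$. Also $0\prec P^{-1}\preceq I$. ∎

**Lemma 3.2** *Let real polynomials satisfy $\psi_1+\psi_2=\psi+g$, and let $\lambda>0$. Suppose that $g(-\lambda)=0$ and $\psi(\lambda)+g(\lambda)>0$, and that for $j=1,2$*

$$|\psi_j(\lambda)|\le\psi(\lambda),\qquad\psi_j(\lambda)\psi_j(-\lambda)=\psi(\lambda)\psi(-\lambda).$$

*Then $\psi(-\lambda)=0$.*

**Proof.** The hypotheses give $\psi(\lambda)>0$. The numbers $t_j=\psi_j(\lambda)/\psi(\lambda)$ lie in $[-1,1]$ and have positive sum. If $\psi(-\lambda)\ne0$, then $1/t_j=\psi_j(-\lambda)/\psi(-\lambda)$, so $1/t_1+1/t_2=1$. Hence $t_1,t_2$ have opposite signs, and $t_1+t_2=t_1t_2<0$, which is impossible. ∎

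**Lemma 3.3** *Fix $B_1,\dots,B_N$, and assume $n\le3$ or $\operatorname{rank}B=n$. Consider a sequence of solutions whose data $(A,Q_1,\dots,Q_N)$ converge to a limit with $(A,B)$ controllable and all $Q_i\succ0$. Then the matrices $M$ are bounded, and their cluster points are positive stable.*

**Proof.** By Lemma 3.1, the eigenvalues of $M$ have bounded real parts. With $G_i=B_i^{\mathrm T}X_i$, Lemma 3.1 and Proposition 2.1 also show that

$$e^{-Mt}B\quad\text{and}\quad G_ie^{-Mt}B_i\quad\text{are bounded in }L^2(0,\infty).\tag{3.1}$$

We first bound the spectrum. Suppose $\operatorname{rank}B=n$, and put $R=(sI+M)^{-1}$. By (3.1), $R$ and $G_iRB_i$ are bounded on the line $\operatorname{Re}s=1$. Taking traces in $(sI-A)R=I-\sum_iB_iG_iR$ shows that $s\operatorname{tr}R$ is bounded there. For an eigenvalue $\lambda$ and $s=1-\mathrm i\operatorname{Im}\lambda$, we have $\operatorname{Re}\operatorname{tr}R\ge1/(1+\operatorname{Re}\lambda)$. So $\operatorname{Im}\lambda$ is bounded.

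Suppose instead that $n\le3$ and that some eigenvalue $\lambda$ has imaginary part $\omega\to\infty$. The other eigenvalues are $\bar\lambda$ and at most one bounded real number. Write $M=\sum_\alpha\lambda_\alpha v_\alpha w_\alpha^{\mathrm T}$ with dual bases and $|v_\alpha|=1$. The functions $e^{-\lambda_\alpha t}$ are asymptotically orthogonal on $[0,1]$, with norms bounded below. Thus (3.1) bounds $|w_\alpha^{\mathrm T}B|$ and $|G_iv_\alpha|\,|w_\alpha^{\mathrm T}B_i|$.

Let $Y=M+A=\sum_iB_iG_i$. Then $w_\alpha^{\mathrm T}Yv_\beta=O(1)$ when $\lambda_\alpha,\lambda_\beta\in\{\lambda,\bar\lambda\}$. In all cases $w_\alpha^{\mathrm T}Yv_\beta=O(1+|\lambda_\beta|)$, because $Yv_\beta=\lambda_\beta v_\beta+Av_\beta$ lies in the range of $B$. Computing in this basis gives $\operatorname{tr}A^2=-2\omega^2+O(\omega)$, which is absurd.

In both cases, therefore, $\det(sI+M)$ has bounded coefficients. By (3.1), so does the polynomial $\det(sI+M)(sI+M)^{-1}B$. Expanding at infinity shows that $M^jB$ is bounded for each $j$. Now

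$$A^{l+1}B=(M+A)A^lB-MA^lB,$$

and $M+A$ maps into the range of $B$. Induction on $l$ therefore bounds every $M^jA^lB$. By controllability, $M$ is bounded.

A cluster point $M_\infty$ has the form $B\Gamma-A$, so $(M_\infty,B)$ is controllable. Also $e^{-M_\infty t}B\in L^2$ by Fatou's lemma. Hence $M_\infty$ is positive stable. ∎

We can now state the main theorem. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

**Theorem 3.1** *Let $B_1=B_2=e_1$, $B_3=B_4=e_3$, and*

$$A=\begin{bmatrix}1+2\varepsilon&0&0\\0&0&1\\0&2\varepsilon&2-\varepsilon\end{bmatrix},\qquad Q_{1,2}=\begin{bmatrix}1-\varepsilon^2&\pm\varepsilon&0\\\pm\varepsilon&2\varepsilon^2&0\\0&0&2\varepsilon^2\end{bmatrix},$$

$$Q_3=\mathrm{diag}(1,\varepsilon^3,\varepsilon),\qquad Q_4=\mathrm{diag}(\varepsilon,96\varepsilon^2,96).$$

*For every sufficiently small $\varepsilon>0$, all $Q_i$ are positive definite, $(A,B)$ is controllable, and the SDCP is strictly feasible. Nevertheless the SDCP has no solution, and the game has no equilibrium in the sense of Definition 2.1.*

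**Proof.** The weights are positive definite for $\varepsilon^2<1/2$, and $e_1,e_3,Ae_3$ span $\mathbb R^3$. Strict feasibility follows from Proposition 2.3.

Suppose that solutions exist along a sequence $\varepsilon\to0$. The symbols $O$ and $o$ refer to this sequence, and we pass to subsequences freely. Write

$$M=\begin{bmatrix}\sigma&\pi_0&\pi_1\\0&0&-1\\m&d_0&d_1\end{bmatrix},\qquad d(s)=s^2+d_1s+d_0,\qquad\pi(s)=\pi_0+\pi_1s.$$

With $\kappa_i=B_i^{\mathrm T}X_iB_i>0$, we have

$$\sigma=\kappa_1+\kappa_2-1-2\varepsilon,\qquad d_1=\kappa_3+\kappa_4-2+\varepsilon.\tag{3.2}$$

In the notation of Proposition 2.4,

$$\varphi=(s+\sigma)d-m\pi,\qquad h_1=h_2=(d,-m,-ms)^{\mathrm T},\qquad h_3=h_4=(-\pi,\ s+\sigma,\ s(s+\sigma))^{\mathrm T}.$$

The first and third rows of $M+A=\sum_iS_iX_i$ give

$$\varphi_1+\varphi_2=\varphi+(s-1-2\varepsilon)d,\qquad\varphi_3+\varphi_4=\varphi+(s+\sigma)(s+\varepsilon)(s-2).\tag{3.3}$$

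Identity (2.1) becomes

$$\varphi\varphi^\#-\varphi_j\varphi_j^\#=(1-\varepsilon^2)dd^\#\mp\varepsilon m(d+d^\#)+2\varepsilon^2m^2(1-s^2),\quad j=1,2,\tag{3.4}$$

$$\varphi\varphi^\#-\varphi_3\varphi_3^\#=\pi\pi^\#+\varepsilon(\sigma^2-s^2)(\varepsilon^2-s^2),\tag{3.5}$$

$$\varphi\varphi^\#-\varphi_4\varphi_4^\#=\varepsilon\pi\pi^\#+96(\sigma^2-s^2)(\varepsilon^2-s^2).\tag{3.6}$$

Write $\varphi=s^3+\tau_2s^2+\tau_1s+\tau_0$, so that $\tau_2=\sigma+d_1$. Then $\varphi_i=s^3+(\tau_2-\kappa_i)s^2+\beta_is+\gamma_i$ for some $\beta_i,\gamma_i$. Coefficients are compared using the following formula and its analogue for $\varphi_i$:

$$\varphi\varphi^\#=-s^6+(\tau_2^2-2\tau_1)s^4+(2\tau_2\tau_0-\tau_1^2)s^2+\tau_0^2.$$

*Step 1: the polynomials are bounded.* Lemma 3.1 bounds the $\kappa_i$, and hence $\sigma,d_1,\tau_2$. The $s^4$ terms of (3.5) and (3.6) give $\beta_3=\tau_1+O(1)$ and $\beta_4=\tau_1+O(1)$. But (3.3) gives $\beta_3+\beta_4=\tau_1+O(1)$. So $\tau_1$ is bounded. Stability gives $0<\tau_0<\tau_1\tau_2$, so $\varphi$ is bounded. On the imaginary axis, (3.4)–(3.6) now bound $\varphi_i$, $d$, $\pi$ and $\varepsilon m$. We may assume that all of these converge.

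In Steps 2–4, letters denote the limits unless stated otherwise. The limit $\varphi$ has no zero in the open right half-plane, and $|\varphi_i|\le|\varphi|$ there.

*Step 2: the limiting identities.* The constant terms give $\gamma_3+\gamma_4=\tau_0$, $\gamma_4^2=\tau_0^2$ and $\gamma_3^2=\tau_0^2-\pi_0^2$. Hence

$$\gamma_3=0,\qquad\gamma_4=\tau_0=|\pi_0|.\tag{3.7}$$

If $\tau_0>0$, the sequence $m$ is bounded, because $m\pi$ is. If $\tau_0=0$, adding the two identities (3.4) at $s=0$ shows that $\varepsilon m\to0$. So $\varepsilon m\to0$ in either case, and in the limit

$$\varphi\varphi^\#-\varphi_j\varphi_j^\#=dd^\#\quad(j=1,2),\qquad\varphi_1+\varphi_2=\varphi+(s-1)d.\tag{3.8}$$

Adding the $s^4$ terms of (3.5) and (3.6), and using $\beta_3+\beta_4=\tau_1-2\sigma$ and $\kappa_3+\kappa_4=d_1+2$, we get

$$100=d_1^2+2(\sigma d_1-\tau_1)+2\kappa_3\kappa_4.\tag{3.9}$$

The $s^2$ term of (3.6) gives

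$$\tau_1^2=96\sigma^2+\beta_4^2+2\kappa_4\tau_0\ge96\sigma^2.\tag{3.10}$$

If $-2\le d_1\le7$, then $\sigma d_1\le\tau_1$, and (3.9) yields $100\le49+81/2$, which is false. Thus $d_1>7$. Since $\sigma\ge-1$, also $\tau_2>6$.

*Step 3: $d_0\ge0$.* Otherwise $d=(s+\lambda)(s-u)$ with $u>0$ and $\lambda=d_1+u$. Apply Lemma 3.2 to (3.8) with $g=(s-1)d$, noting that $g(\lambda)>0$. This gives $\varphi(-\lambda)=0$. Since $\varphi_j(\lambda)\ge g(\lambda)>0$, we also have $\varphi_j(-\lambda)=0$ for $j=1,2$. So we can write

$$\varphi=(s+\lambda)(s^2+ts+\theta),\qquad\varphi_j=(s+\lambda)(s^2+a_js+c_j),$$

where $t=\sigma-u\ge0$ and $\theta\ge0$. By (3.8), $c_j^2=\theta^2-u^2$ and $c_1+c_2=\theta+u>0$. Hence $\theta=5u/3$ and $c_j=4u/3$. Next, $a_j^2=t^2-1-2u/3$ and $a_1+a_2=t-1-u$. Therefore $(t-1-u)^2\le4(t^2-1-2u/3)$, which for $t\ge0$ means

$$t\ge1+u/3.\tag{3.11}$$

We claim that $\kappa_3\kappa_4\ge4t^2$. It suffices to prove this far along the sequence, with $u$ the positive root of $d$ and $t=\sigma-u>0$. There $-m\pi(u)=\varphi(u)\ne0$, so $w=(0,1,u)^{\mathrm T}/\pi(u)$ is defined. We have $Mw=e_1-uw$ and $Me_1=\sigma e_1+me_3$. For $i=3,4$, put

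$$g_i=e_1^{\mathrm T}X_ie_1,\qquad m_i=e_3^{\mathrm T}X_ie_1,\qquad\eta_i=e_1^{\mathrm T}X_iw,\qquad\xi_i=e_3^{\mathrm T}X_iw.$$

Then $m=m_3+m_4$. Let $\{i,i'\}=\{3,4\}$. Evaluating $F_i(X)=0$ on the pairs $(w,w)$ and $(e_1,w)$ gives

$$2\eta_i>\xi_i^2,\qquad g_i+t\eta_i=-m_{i'}\xi_i.$$

Hence $\xi_i\neq0$, and the arithmetic-geometric mean inequality yields $m_{i'}^2\ge2tg_i$. Also $m_{i'}^2\le\kappa_{i'}g_{i'}$, since $X_{i'}\succ0$. Multiplying $\kappa_4g_4\ge2tg_3$ by $\kappa_3g_3\ge2tg_4$ proves the claim.

Return to the limit. Since $\tau_1=\lambda t+5u/3$, we have $\sigma d_1-\tau_1=u(d_1-t-5/3)$. So (3.9) gives

$$100\ge d_1^2+2u(d_1-t-5/3)+8t^2.$$

By (3.11), $u\le3t$, so $100\ge49+2t^2$. Thus $t+5/3<7<d_1$. Consequently $\tau_1\le\sigma d_1$ and $d_1^2\le100-8t^2\le92$. As $\sigma=t+u>0$, this contradicts (3.10).

*Step 4: $\varphi=(s+1)d$.* By (3.8), $\gamma_j^2=\tau_0^2-d_0^2$ for $j=1,2$, and $\gamma_1+\gamma_2=\tau_0-d_0$. Since $d_0\ge0$, this forces $\tau_0=d_0$ and $\gamma_1=\gamma_2=0$. Then

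$$\beta_j^2=\tau_1^2-d_1^2-2(\tau_2-1)d_0,\qquad\beta_1+\beta_2=\tau_1+d_0-d_1.$$

If $\beta_1=-\beta_2$, then $0\le\tau_1\le d_1$, so both vanish. Thus $\beta_1=\beta_2$ in all cases. The $s^4$ terms now show that $\tau_2-\kappa_1$ and $\tau_2-\kappa_2$ have equal squares. Their sum $\sigma+2d_1-1$ is positive, so $\varphi_1=\varphi_2$.

The monic polynomial $\psi=2\varphi-\varphi_1$ has no zero in the open right half-plane, and neither has $d$. By (3.8), $\psi\psi^\#=(4-s^2)dd^\#$. Hence $\psi=(s+2)d$, and $3\varphi=2\psi+(s-1)d$ gives $\varphi=(s+1)d$. Along the sequence we have shown

$$\sigma\to1,\qquad\kappa_1,\kappa_2\to1,\qquad m\pi\to0,\qquad\varepsilon m\to0.\tag{3.12}$$

*Step 5: $d_0\to0$.* From here on, letters again denote terms of the sequence. Put $b=(0,1)^{\mathrm T}$ and $p=(\pi_0,\pi_1)^{\mathrm T}$. In blocks of sizes 1 and 2, write

$$M=\begin{bmatrix}\sigma&p^{\mathrm T}\\mb&W\end{bmatrix},\qquad X_{1,2}=\begin{bmatrix}k\pm D&(\tfrac12p\pm L)^{\mathrm T}\\\tfrac12p\pm L&C\pm E\end{bmatrix}.$$

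Let $y=k-\sigma$, so that $\sigma=1+2(\varepsilon-y)$. By (3.12), $D\to0$, $y\to0$ and $mp\to0$. The half-sum and half-difference of $F_1(X)=0$ and $F_2(X)=0$ are

$$D^2=(\varepsilon-y)(4+5\varepsilon-3y)+mb^{\mathrm T}p,\tag{3.13}$$

$$mb^{\mathrm T}L=yD,\tag{3.14}$$

$$\tfrac12\big((\sigma+k)I+W^{\mathrm T}\big)p+mCb=DL,\tag{3.15}$$

$$(W^{\mathrm T}-yI)L+mEb+\tfrac12Dp=(\varepsilon,0)^{\mathrm T},\tag{3.16}$$

$$CW+W^{\mathrm T}C=2\varepsilon^2I+LL^{\mathrm T}-\tfrac34pp^{\mathrm T},\qquad EW+W^{\mathrm T}E=-\tfrac12(Lp^{\mathrm T}+pL^{\mathrm T}).\tag{3.17}$$

Suppose $\lim d_0>0$. By (3.7) and Step 4, $\lim|\pi_0|=\lim d_0$, so $m\to0$. The limit of $W$ is positive stable, so (3.17) gives $E=O(|L|)$. Then (3.16) gives $L\to0$, (3.17) bounds $C$, and (3.15) gives $p\to0$, a contradiction. Thus $d_0\to0$ and $\pi_0\to0$.

*Step 6: $p\to0$.* The matrix $W$ now has real eigenvalues $\lambda_1\to0$ and $\lambda_2\to\lim d_1$, with eigenvectors $v_\alpha=(1,-\lambda_\alpha)^{\mathrm T}$. Put

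$$p_\alpha=v_\alpha^{\mathrm T}p=\pi(-\lambda_\alpha),\quad L_\alpha=v_\alpha^{\mathrm T}L,\quad C_{\alpha\beta}=v_\alpha^{\mathrm T}Cv_\beta,\quad E_{\alpha\beta}=v_\alpha^{\mathrm T}Ev_\beta,\quad\mu=\frac m{\lambda_2-\lambda_1}.$$

Since $mb=\mu(v_1-v_2)$, equations (3.14)–(3.17) become

$$\mu L_1=\mu L_2+yD,\tag{3.18}$$

$$\tfrac12(\sigma+k+\lambda_\alpha)p_\alpha+\mu(C_{\alpha1}-C_{\alpha2})=DL_\alpha,\tag{3.19}$$

$$(\lambda_\alpha-y)L_\alpha+\mu(E_{\alpha1}-E_{\alpha2})+\tfrac12Dp_\alpha=\varepsilon,\tag{3.20}$$

$$\begin{aligned}(\lambda_\alpha+\lambda_\beta)C_{\alpha\beta}&=O(\varepsilon^2)+L_\alpha L_\beta-\tfrac34p_\alpha p_\beta,\\(\lambda_\alpha+\lambda_\beta)E_{\alpha\beta}&=-\tfrac12(L_\alpha p_\beta+L_\beta p_\alpha).\end{aligned}\tag{3.21}$$

We have no bound on $L_1$ yet, so we eliminate $\mu L_1$ by (3.18). As $\mu p\to0$, both $\mu E_{21}$ and $\mu E_{22}$ are $o(|L_2|+|Dp_2|)$. So (3.20) with $\alpha=2$ gives $L_2=O(\varepsilon+|Dp_2|)$. Similarly,

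$$\mu C_{21},\ \mu C_{22}=O\big(\varepsilon^2|\mu|+|\mu|L_2^2+|DL_2|\big)+o(|p_2|)=O\big(\varepsilon|D|+\varepsilon^2|\mu|\big)+o(|p_2|).$$

Now (3.19) with $\alpha=2$ yields

$$p_2,\ \mu C_{12}=O\big(\varepsilon|D|+\varepsilon^2|\mu|\big),\qquad L_2=O(\varepsilon).\tag{3.22}$$

In particular $p_2\to0$. Also $p_1=\pi_0-\lambda_1\pi_1\to0$, so $p\to0$.

*Step 7: the reaction of players 3 and 4.* In the limit we now have $\pi=0$ and $\varphi=s(s+1)(s+d_1)$. Hence, still in the limit,

$$\beta_3^2=d_1^2,\qquad\beta_4^2=d_1^2-96,\qquad\beta_3+\beta_4=d_1-2.$$

The choice $\beta_3=-d_1$ would give $\beta_4>d_1$, which is impossible. So $\beta_3=d_1$, $\beta_4=-2$ and $d_1=10$. The $s^4$ term of (3.5) gives $\kappa_3\in\{0,22\}$, and (3.2) excludes 22. Thus

$$\lambda_2\to10,\qquad\varphi_3\to s(s+1)(s+10),\qquad\varphi_4\to s(s+1)(s-2).$$

The matrix $M$ has a real eigenvalue $\nu\to1$, with eigenvector $v=(d(-\nu),-m,m\nu)^{\mathrm T}$. Since $d(-\nu)\to-9$, identity (2.2) gives

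$$(22+o(1))\,e_3^{\mathrm T}X_3v=(9+o(1))\pi(\nu)+o(|m|),$$

$$(-2+o(1))\,e_3^{\mathrm T}X_4v=o(|\pi(\nu)|)+(192+o(1))m.$$

On the other hand, $e_3^{\mathrm T}(X_3+X_4)v=e_3^{\mathrm T}(\nu I+A)v=(3+o(1))m$. Together these give $\pi(\nu)=(242+o(1))m$. In particular $\mu\to0$. Because $\pi$ is affine,

$$(\lambda_2-\lambda_1)\pi(s)=(s+\lambda_2)p_1-(s+\lambda_1)p_2.$$

Taking $s=\nu$ and $s=0$, and using (3.22), we obtain

$$p_1,\ \pi_0=(2200+o(1))\mu+O(\varepsilon|D|).\tag{3.23}$$

The positive sign of this coefficient is the reason for including player 4. It comes from $\varphi_4(1)<0$.

By (3.23), $m\pi_0\ge-o(\varepsilon)$. By (3.6) at $s=0$, $\tau_0\ge\sqrt{96}\,\sigma\varepsilon$. Since $\sigma\lambda_1\lambda_2=\tau_0+m\pi_0$, eventually

$$\lambda_1\ge0.9\,\varepsilon.\tag{3.24}$$

Finally, (3.19) with $\alpha=1$, together with (3.22) and (3.23), gives

$$(\rho+C_{11})\mu=DL_1+O(\varepsilon|D|),\qquad\rho\to2200.\tag{3.25}$$

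Here $C_{11}>0$, because $X_1+X_2\succ0$.

*Step 8: the contradiction.* Suppose first that $D=0$ along a subsequence. Then (3.25) gives $\mu=0$, (3.22) and (3.23) give $p=0$, and (3.13) gives $y=\varepsilon$. The right sides of (3.5) and (3.6) now vanish at $s=\varepsilon$. Apply Lemma 3.2 to the second identity in (3.3), with $\lambda=\varepsilon$. Its positivity hypothesis holds because $d(\varepsilon)>7\varepsilon>2\varepsilon(2-\varepsilon)$. We get $\varphi(-\varepsilon)=0$, so $\lambda_1=\varepsilon=y$. Then (3.20) with $\alpha=1$ reads $0=\varepsilon$, which is false.

So we may assume $D\ne0$. Put $r=\mu/D$. Multiplying (3.25) by $\mu/D^2$ and using (3.18) gives

$$(\rho+C_{11})r^2=y+O(\varepsilon|r|).$$

Hence $y\ge-O(\varepsilon^2)$ and $r^2=O(|y|+\varepsilon^2)\to0$. It follows that $mb^{\mathrm T}p=\mu(p_1-p_2)=o(D^2)$, so (3.13) becomes $D^2=(4+o(1))(\varepsilon-y)$. Therefore $y<\varepsilon$, and

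$$y=O(\varepsilon),\qquad D,\ r=O(\sqrt\varepsilon),\qquad\mu,\ p=O(\varepsilon).$$

The constant terms of (3.3), (3.5) and (3.6) now give $\gamma_3+\gamma_4=\tau_0+O(\varepsilon)$ and $\gamma_i^2=\tau_0^2+O(\varepsilon^2)$ for $i=3,4$. If $\tau_0/\varepsilon$ were unbounded, dividing by $\tau_0$ would lead to $\pm1\pm1=1$. So $\tau_0=O(\varepsilon)$, and hence $\lambda_1=O(\varepsilon)$.

Next, multiplying (3.25) by $L_1/D$ gives

$$L_1^2+O(\varepsilon|L_1|)=(\rho+C_{11})(y+rL_2).$$

Here $y+rL_2\le(1+o(1))\varepsilon$. By (3.21) and (3.24), $C_{11}\le(L_1^2+O(\varepsilon^2))/(1.8\varepsilon)$. The term $L_1^2$ on the right can thus be absorbed on the left, giving $L_1=O(\sqrt\varepsilon)$. By (3.21) and (3.24), $E_{11}$ and $E_{12}$ are also $O(\sqrt\varepsilon)$.

Every term on the left of (3.20) with $\alpha=1$ is now $O(\varepsilon^{3/2})$, while the right side is $\varepsilon$. This is impossible. ∎

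**Remark 3.1** Smooth nonlinear value functions do not restore existence. Suppose that $C^2$ functions $V_i\ge0$ with $V_i(0)=0$ satisfy, near the origin, the stationary Hamilton–Jacobi system

$$\nabla V_i^{\mathrm T}\Big(Ax-\tfrac12\sum_jS_j\nabla V_j\Big)+x^{\mathrm T}Q_ix+\tfrac14\nabla V_i^{\mathrm T}S_i\nabla V_i=0.$$

The quadratic terms show that $X_i=\frac12\nabla^2V_i(0)$ solves the SDCP. So no such functions exist for the game of Theorem 3.1.

The second theorem shows that two features of the example cannot be avoided in dimension three: the data are tuned, and the inputs overlap.

**Theorem 3.2** *Fix $B_1,\dots,B_N$ with $B\ne0$, and assume $n\le3$ or $\operatorname{rank}B=n$.*

*(a) For all $(A,Q_1,\dots,Q_N)$ with $Q_i\succ0$ outside a proper algebraic subset, the number of solutions is finite and odd.*

*(b) If the ranges of the $B_i$ are linearly independent, then the solution set is nonempty and compact whenever $(A,B)$ is controllable and all $Q_i\succ0$.*

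**Proof.** (a) The equation $F(X)=0$ expresses $Q=(Q_1,\dots,Q_N)$ as a polynomial in $(A,X)$. So the set of triples $(A,Q,X)$ satisfying it has the same dimension as the data space. By standard semialgebraic geometry [15], there is a nonzero polynomial $g(A,Q)$ with the following property. Wherever $g\ne0$, the pair $(A,B)$ is controllable, $F$ has finitely many real zeros, and the number of positive definite zeros is locally constant.

Fix data with $g\ne0$ and $Q_i\succ0$. For $\alpha\ge0$, let $c(\alpha)$ be the number of solutions for $(A-\alpha I,Q)$, that is, of positive definite zeros of $F(X)+2\alpha X$.

Lemma 3.1 gives $\operatorname{tr}(I-P^{-1})=O(1/\alpha)$, so for large $\alpha$ all solutions lie in the unit ball. For large $\alpha$, the map $X\mapsto-F(X)/(2\alpha)$ is a contraction of this ball. Its fixed point is positive definite by Proposition 2.1. Hence $c(\alpha)=1$ for large $\alpha$.

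The function $c$ is locally constant except at the finitely many zeros $\alpha_0>0$ of $g(A-\alpha I,Q)$. Near such a point, the real zeros of $F(X)+2\alpha X$ with $\alpha\ne\alpha_0$ lie on finitely many half-branches. Each has a convergent Puiseux parametrization

$$\alpha=\alpha_0\pm t^l,\qquad X=X(t),\qquad t>0\text{ small},$$

where $X(t)$ is a real Laurent series and $l$ is minimal. Replacing $t$ by $-t$ gives a different half-branch, so the half-branches come in pairs.

Suppose $X(t)\succ0$ for $t>0$, and let $M(t)$ be the corresponding matrix for the data $(A-\alpha I,Q)$. By Lemma 3.3, $M(t)$ has no pole at $0$, and $M(0)$ is positive stable. Hence $M(t)$ is positive stable for small $t<0$, and there $X(t)\succ0$ by Proposition 2.1. The positive definite half-branches therefore also come in pairs, so $c(\alpha_0-)+c(\alpha_0+)$ is even. It follows that $c(0)$ is odd.

(b) Consider any sequence as in Lemma 3.3. The matrices $M+A=\sum_iS_iX_i$ are bounded. By independence of the ranges, each $S_iX_i$ is bounded, and so is $B_i^{\mathrm T}X_i$. Since the cluster points of $M$ are positive stable, the equations $X_iM+M^{\mathrm T}X_i=Q_i+X_iS_iX_i$ bound $X_i$. For constant data this gives compactness. For existence, approximate the data by data covered by (a) and take a cluster point of their solutions. ∎

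## 4. Conclusion

The implication from strict feasibility to solvability, proved in [5] for $P_*$-mappings, fails for the SDCP of linear-quadratic games even under joint controllability. Consequently, positive definite weights and joint controllability do not guarantee a stationary linear feedback Nash equilibrium. When $n\le3$ or $\operatorname{rank}B=n$, an equilibrium does exist for generic data, and for all controllable data if the input ranges are independent.

In the example no single player can stabilize the system, and the threshold for $\varepsilon$ is not explicit. We do not decide whether a controllable counterexample exists with fewer than four players, or with each player able to control the system alone. For $n\ge4$ and $\operatorname{rank}B<n$, we also leave open whether nonexistence can occur with independent inputs or on an open set of data.
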